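# An exact and unbiased significance test for principal component regression with Gaussian spiked predictors when $p>n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a normal linear regression on $p>n$ Gaussian predictors whose covariance has $r\le k$ spikes $\lambda_1\ge\dots\ge\lambda_r$ above a flat bulk $\lambda$. Only the bound $k$ is known. We test whether the response is correlated with the population principal components. For fixed $k$, all large $n$ and every $p>n$, we construct a test whose rejection probability equals $\alpha$ at every null parameter and exceeds $\alpha$ at every alternative. Its power is within a prescribed tolerance of that of the $F$-test based on the true components once $\lambda_r/\lambda$ exceeds a constant times $\sqrt{p/n}$. This includes spikes too weak for their directions to be estimated consistently. When $r=1$, $p/n\to\infty$ and $\lambda_1/\lambda\asymp\sqrt{p/n}$, no level $\alpha$ test makes the loss of power vanish. We also show that an exact, strictly unbiased test exists if $n\ge 18k+19$ and does not exist if $n\le k<p$.

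*Keywords:* principal component regression, similar test, spiked covariance, unbiased test

## 1. Introduction

Let the columns of $X=(X_1,\dots,X_n)$ be independent $N_p(\mu_X,\Sigma)$ vectors with $p>n$, and let

$$y=\beta_0\mathbf 1_n+X^T\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

with $\epsilon$ independent of $X$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=\dots=\lambda_p=\lambda>0$, where $r=0$ is allowed. Split an orthonormal eigenbasis as $P=(P_1,P_2)$, with $P_1$ holding the first $r$ columns. We call the span of $P_2$ the *bulk*. Principal component regression (PCR) aims to regress $y$ on $X^TP_1$. Following [1], we test its significance:

$$H:\ r=0\ \text{ or }\ P_1^T\beta=0\qquad\text{versus}\qquad K:\ r>0\ \text{ and }\ P_1^T\beta\neq0.\tag{2}$$

An oracle who knew $P_1$ would use the $F$-test for the regression of $y$ on $X^TP_1$. That test is *exact*: it rejects with probability $\alpha$ everywhere on $H$. It is also *strictly unbiased*: it rejects with probability above $\alpha$ everywhere on $K$. In [1], three obstacles to substituting an estimate of $P_1$ are identified.

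1. The omitted part of the regression is endogenous.
2. The estimate can be inconsistent, and there may be no components to estimate.
3. One cannot tell whether the estimate is accurate enough for the test to be valid.

The generalized likelihood ratio test of [1] addresses these obstacles asymptotically. For $r>0$ its level is established when $n\ll p\ll n^2$, $\lambda_1\asymp\lambda_r\gg\sqrt p$, and either $|P_2^T\beta|^2$ or its reciprocal is $o(n/p)$. Its power is computed under a normal prior on $\beta$.

We show that the obstacles can be removed in finite samples. Given a bound $k\ge r$ and a large enough $n$, our test is exact and strictly unbiased with no further condition on $p$, the eigenvalues or $\beta$. It has nearly the oracle's power, uniformly in $\beta$, when $\lambda_r/\lambda$ is a large multiple of $\sqrt{p/n}$. For comparison, consistent estimation of a single principal direction requires $\lambda_1/\lambda\gg p/n$ [2].

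Earlier inference in related models is asymptotic. Bai and Ng [3] treat regression on estimated pervasive factors, and Bao et al. [4] test hypotheses on spiked eigenvectors. Li and Sur [5] test the alignment of $\beta$ with *sample* eigenvectors when $p\asymp n$. Size distortion from adjusting for estimated components is studied in [6].

Exact tests under polynomial constraints in exponential families go back to Wijsman's $D$-method [7] and to Linnik [8]. That method differentiates a density of the sufficient statistic, which is unavailable here because the sample covariance is singular. McCormack [9] studies the sample size needed for unbiased tests in multinomial models, and Hoff [10] proves nonexistence results for matrix normal data. We know of no earlier nontrivial exact test of (2) for $p>n$.

Several ingredients have antecedents. Lemma 1 is the simplest case of the unbiased correlation estimator of Olkin and Pratt [11]. Adding and subtracting noise, as in (4), resembles data fission [12]. Formula (9) is a leave-two-out analogue of the $D$-method. The scale $\sqrt{p/n}$ is the known one for recovering principal scores [13]. The main new device is the chain (6), a bounded statistic that eliminates $\lambda$, $r$ and $P_2^T\beta$ exactly.

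## 2. New Test

Let $D$ be a $p\times(k+1)$ matrix with orthonormal columns, and put

$$C=D^T\Sigma D,\qquad q(x)=\det(xI_{k+1}-C).$$

Since $\Sigma-\lambda I_p$ has rank at most $k$, the matrix $C-\lambda I_{k+1}$ is singular. Hence

$$q(\lambda)=0,\qquad q(\Sigma)P_2=0.\tag{3}$$

We construct a bounded statistic whose mean is $q(\Sigma)$ applied to a vector that lies in the bulk under $H$, followed by a linear map. Independent copies of this statistic are then combined into a test.

Fix $\alpha\in(0,1)$ and a tolerance $\delta\in(0,1)$. A small $\eta\in(0,1)$ and a large integer $J$, depending only on $(k,\alpha,\delta)$, are chosen in Section 4.1. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

**Splitting.** Let $m=\lfloor n/J^2\rfloor$ and $N=\lfloor n/J\rfloor-(k+4)m$. Set aside $J$ *regression samples* of $N$ observations each. Orthonormal contrasts of the remaining predictors give at least $J(k+4)m-1$ independent $N(0,\Sigma)$ vectors. We call them *fresh*, and each step below takes ones not used before.

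A *PCA run* takes a $p\times m$ matrix $Y$ of fresh vectors. Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $Y^TY$, with unit eigenvectors $u_i$ chosen as measurable functions of $Y^TY$. The run returns the unit vectors $b_i=Yu_i/\sqrt{\ell_i}$. Replacing $Y$ by $RY$, with $R$ orthogonal, replaces $b_i$ by $Rb_i$.

**Pilot.** Make one PCA run and set

$$\hat r=\max\Big(1,\ \#\{i\le k:\ell_i>(1+20\sqrt{m/p})\,\ell_m\}\Big),\qquad W=(b_1,\dots,b_{\hat r}).$$

Draw $D=(d_1,\dots,d_{k+1})$ uniformly among the orthonormal frames with $Y^TD=0$. For a unit vector $b$, write $s(b)^2=b^T\Sigma b+\operatorname{tr}C$.

**Links.** Take unit vectors $b,b'$ and indices $l,j\le k+1$, and let $c=b^Tb'$. From fresh vectors $x,x',z,z_i,z_i',z_i''$ form

$$\begin{aligned}U&=b^Tx+d_l^Tz+\sum_{i\ne l}d_i^Tz_i,\\ U'&=b'^Tx^*-c\Big(d_j^Tz+\sum_{i\neq j}d_i^Tz_i'\Big)-\sqrt{1-c^2}\sum_id_i^Tz_i'',\end{aligned}\tag{4}$$

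where $x^*=x$ if $l=j$ and $x^*=x'$ otherwise. This normal pair has variances $s(b)^2$ and $s(b')^2$. Its covariance is $b^TA_{lj}b'$, where

$$A_{lj}=\mathbf 1_{l=j}\,\Sigma-C_{lj}I_p .$$

For two independent copies of the pair, Lemma 1 gives

$$\mathrm E\,\operatorname{sign}(U_1U_1'+U_2U_2')=\frac{b^TA_{lj}b'}{s(b)s(b')}.\tag{5}$$

Let $L_{lj}(b,b')$ be the average of $M=\lfloor m/\{k^2(k+1)^2(6k+8)\}\rfloor$ independent signs of this kind.

**Chain.** For each regression sample, do the following.

- Make $k+1$ PCA runs and keep the first $\hat r$ vectors of each. This gives $p\times\hat r$ matrices $B_0,\dots,B_k$. Put $B_{k+1}=W$.
- Let $t_i$ be the usual $t$-statistic for the slope in the simple regression, with intercept, of the response on the score along the $i$th column of $B_0$. Set $t_i=0$ if it is undefined.
- Let $L_{lj}$ be the $\hat r\times\hat r$ matrix with entries $L_{lj}(b,b')$, where $b$ runs over the columns of $B_{l-1}$ and $b'$ over those of $B_l$.

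With $\tau$ denoting coordinatewise clipping at $\pm J^{1/20}$, define

$$\xi^T=\tau(t)^T\sum_{\pi}\operatorname{sgn}(\pi)\,L_{1,\pi(1)}L_{2,\pi(2)}\cdots L_{k+1,\pi(k+1)},\tag{6}$$

where $\pi$ ranges over the permutations of $\{1,\dots,k+1\}$. Each chain uses at most $(k+2)m$ fresh vectors. We obtain $\xi_1,\dots,\xi_J\in\mathbb R^{\hat r}$, which are i.i.d. given the pilot $\mathcal P=(\hat r,W,D)$. They always satisfy

$$|\xi_j|\le (k+1)!\,k^{k+2}J^{1/20}.\tag{7}$$

**Combination.** For $d\le k$, let $\Pi_d(|\theta|)$ be the power of the level $\alpha$ chi-square test of $\theta=0$ based on $Z\sim N(\theta,I_d)$. Choose a smooth radial function $\psi$ on $\mathbb R^d$ with values in a compact subinterval of $(0,1)$. We require it to be nonconstant, nondecreasing in $|x|$, and constant near $0$ and near infinity, with

$$\mathrm E_0\psi(Z)=\alpha,\qquad \sup_\theta|\mathrm E_\theta\psi(Z)-\Pi_d(|\theta|)|\le\delta.\tag{8}$$

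To obtain one, smooth the chi-square test across a thin shell, preserving its size, and mix it slightly with the constant $\alpha$. Writing $\psi(v)$ for its value at radius $v$, set

$$G(x)=\int_{|x|}^\infty u^{1-d}\int_u^\infty(\psi(v)-\alpha)\,v^{d-1}e^{(|x|^2-v^2)/2}\,dv\,du .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put

$$\omega(x,V)=\chi\Big(\frac{\|V-I_d\|^2}{\eta^2(1+\eta^2|x|^2)}\Big),\qquad g(x,V)=G(x)\,\omega(x,V).$$

With $a_j=\xi_j/\sqrt J$, $S=\sum_j a_j$ and $V=\sum_ja_ja_j^T$, define

$$\Psi(\xi_1,\dots,\xi_J)=\alpha+\sum_{i\ne j}a_i^Ta_j\Big\{g\big(S-a_i-a_j,\ V-a_ia_i^T-a_ja_j^T\big)+J^{-2}\Big\}.\tag{9}$$

The new test takes $d=\hat r$ and rejects $H$ with probability $\varphi=\Psi(\xi_1,\dots,\xi_J)$. Lemma 2 shows that $0\le\varphi\le1$.

## 3. Main Results

**Assumption 1.** *Model (1) holds with $p>n$ and $\sigma^2>0$.*

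**Assumption 2.** *The eigenvalues of $\Sigma$ satisfy $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=\dots=\lambda_p=\lambda>0$ with $0\le r\le k$. The bound $k$ is known, and $1\le k<p$.*

All other parameters are unknown and unrestricted.

**Theorem 1.** *There is $n_0=n_0(k,\alpha,\delta)$ such that, under Assumptions 1 and 2 with $n\ge n_0$,*

$$\mathrm E\varphi=\alpha\ \text{ at every point of }H,\qquad \mathrm E\varphi>\alpha\ \text{ at every point of }K.$$

*The equality also holds without the linear model, provided the pairs $(X_i,y_i)$ are i.i.d., $X_i$ is normal and satisfies Assumption 2, and $P_1^TX_i$ is independent of $(P_2^TX_i,y_i)$.*

Let $\varphi_F$ be the level $\alpha$ oracle $F$-test, computed from all $n$ observations.

**Theorem 2.** *There are $n_1$ and $c_1$, depending only on $(k,\alpha,\delta)$, with the following property. Under Assumptions 1 and 2, if $n\ge n_1$, $r\ge1$ and $\lambda_r/\lambda\ge c_1\sqrt{p/n}$, then*

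$$|\mathrm E\varphi-\mathrm E\varphi_F|\le5\delta\qquad\text{for all }\beta,\ \sigma^2,\ \beta_0,\ \mu_X.$$

**Remark 1.** Given any sequence $c_n\to\infty$, let $\delta$ decrease slowly enough with $n$. This gives exact, strictly unbiased tests whose power differs from the oracle's by $o(1)$, uniformly over $p>n$ and $\lambda_r/\lambda\ge c_n\sqrt{p/n}$. No bound on $p$ or on $\lambda_1/\lambda_r$ is needed.

The divergence of $c_n$ is necessary, even for tests that are not exact.

**Theorem 3.** *Under Assumptions 1 and 2, let $n\to\infty$ and take eigenvalues with $r=1$, $\lambda_1/\lambda\to\infty$ and $\lambda_1/\lambda=O(\sqrt{p/n})$. Every sequence of level $\alpha$ tests $\phi_n$ of $H$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{P_1,\beta,\sigma^2}\big(\mathrm E\varphi_F-\mathrm E\phi_n\big)>0.$$

The last theorem shows that exactness depends on both parts of Assumption 2: the bound on $r$ and the flat bulk.

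**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) Under Assumption 2 with $n\ge18k+19$, an exact, strictly unbiased test exists.*

*(b) Under Assumption 2 with $n\le k$, every exact test has power $\alpha$ whenever $\beta$ is an eigenvector of $\Sigma$, including the leading one.*

*(c) Fix $c>1$ and $r\ge1$ with $p\ge2r+1$. Suppose a test rejects with probability $\alpha$ whenever $\lambda_r>\lambda_{r+1}$, $\lambda_{r+1}<c\lambda_p$ and $P_1^T\beta=0$. Then its power is $\alpha$ at every alternative with $r$ spikes and a flat bulk.*

**Remark 2.** The test $\varphi$ can be made nonrandomized. The first coordinates of two unused fresh vectors form a point in the plane with a uniform polar angle. That angle can generate both $D$ and the final decision.

**Remark 3.** The test depends on how the sample is split, and our constants are large. The theorems establish what is attainable. We make no claim about performance at moderate $n$.

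## 4. Appendix

### 4.1. Lemmas

**Lemma 1.** *If $(U_1,U_1')$ and $(U_2,U_2')$ are i.i.d. centered normal pairs with correlation $\varrho$, then $\mathrm E\operatorname{sign}(U_1U_1'+U_2U_2')=\varrho$.*

*Proof.* Standardize and use $4UU'=(U+U')^2-(U-U')^2$. The sum has the law of $(1+\varrho)E_1-(1-\varrho)E_2$, with $E_1,E_2$ independent standard exponentials. This is positive with probability $(1+\varrho)/2$. $\square$

**Lemma 2.** *If $\eta$ is small enough and then $J$ is large enough, the following hold for all $d\le k$ and all $\xi_j\in\mathbb R^d$ satisfying (7).*

*(a) $0\le\Psi\le1$.*

*(b) $|\Psi-\psi(S)|\le\delta$ if $\|V-I_d\|\le\eta$ or $|S|\ge J^{1/5}$.*

*(c) If the $\xi_j$ are i.i.d., then $\mathrm E\Psi=\alpha+c\,|\mathrm E\xi_1|^2$ for some $c>0$ depending on their law.*

*Proof.* The inner integral defining $G$ is positive for $u>0$, because $\psi-\alpha$ is nondecreasing, nonconstant and has normal mean zero. Thus $G>0$. Near the origin, the mean-zero property lets us replace $\int_u^\infty$ by $-\int_0^u$. This shows that $G$ is a power series in $|x|^2$ there, so $G$ is smooth. For large $|x|$, a change of variables gives

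$$G(x)=(\psi(\infty)-\alpha)\int_0^\infty\!\!\int_0^\infty(|x|^2+2u)^{-d/2}(|x|^2+2u+2v)^{d/2-1}e^{-u-v}\,du\,dv .$$

Hence $G$ and its derivatives up to order three are $O(\langle x\rangle^{-2})$, where $\langle x\rangle^2=1+|x|^2$. The radial form of the Laplacian gives $\Delta(Ge^{-|x|^2/2})=(\psi-\alpha)e^{-|x|^2/2}$, that is,

$$(|x|^2-d)G-2x^T\nabla G+\Delta G=\psi-\alpha.\tag{10}$$

The derivatives of $\omega$ in $(x,V)$ up to order three are bounded by constants depending on $\eta$. So those of $g$ are $O_\eta(\langle x\rangle^{-2})$.

Let $\bar a=\max_j|a_j|=O(J^{-9/20})$ and $h_j=(a_j,a_ja_j^T)$. Extend the sum in (9) to all pairs $(i,j)$ and expand $g$ to second order at $(S,V)$. Below, $\nabla$ acts on the first argument and $g''$ is the full Hessian.

- The constant term contributes $|S|^2g$.
- The linear terms contribute $-2S^TV\nabla g+O_\eta(J\bar a^3)$.
- The terms $g''[h_i,h_i]$ and $g''[h_j,h_j]$ contribute $\sum_i(a_i^TS)\,g''[h_i,h_i]=O_\eta(J\bar a^3)$.
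- The terms $g''[h_i,h_j]$ contribute $\operatorname{tr}(V\nabla^2g\,V)+O_\eta(J^2\bar a^5)$.
- The Taylor remainders contribute $O_\eta(J^2\bar a^5)$.

In the second and third items, the decay of the derivatives absorbs the factor $|S|$. The diagonal terms, which must be subtracted, sum to $g\operatorname{tr}V+O_\eta(J\bar a^3)$. The constant $J^{-2}$ contributes $O(\bar a^2)$. Therefore

$$\Psi=\alpha+(|S|^2-\operatorname{tr}V)g-2S^TV\nabla g+\operatorname{tr}(V\nabla^2g\,V)+O_\eta(J^{-1/4}).\tag{11}$$

On the support of $\omega$ we have $\|V-I_d\|\le2\eta\langle S\rangle$. Also $\nabla\omega$ and $\nabla^2\omega$ are $O(\eta)$, with constants free of $\eta$. By the decay of $G$, dropping the derivatives of $\omega$ in (11) and replacing the explicit factors $V$ by $I_d$ costs $O(\eta)$. Then (10) gives, uniformly,

$$\Psi=\alpha+\omega(S,V)(\psi(S)-\alpha)+O(\eta)+O_\eta(J^{-1/4}).$$

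The main term lies between $\alpha$ and $\psi(S)$, hence in a fixed compact subinterval of $(0,1)$. This proves (a).

Part (b) follows because $\omega(S,V)=1$ in both cases. In the second case, use $\|V-I_d\|=O(J^{1/10})$, which is at most $\eta^2|S|$ for large $J$.

For (c), note that the braces in (9) are positive and do not involve $\xi_i$ or $\xi_j$. $\square$

**Lemma 3.** *Let $Z_j\sim N(\theta,I_d)$, and let $O_j$ be random orthogonal matrices, all mutually independent. Put $\xi_j=O_j\tau(O_j^TZ_j)$. For large $J$, uniformly in $\theta$ and in the laws of the $O_j$,*

$$|\mathrm E\Psi-\Pi_d(\sqrt J|\theta|)|\le3\delta .$$

*Proof.* Limits in this proof are uniform as $J\to\infty$. Suppose first that $|\theta|\le J^{-1/4}$. With probability tending to one there is no clipping and $\|V-I_d\|\le\eta$. On that event $S$ equals $J^{-1/2}\sum Z_j$, which has law $N(\sqrt J\theta,I_d)$. Apply Lemma 2(b) and (8).

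Suppose now that $|\theta|>J^{-1/4}$, and let $e=\theta/|\theta|$. The function $h(x)=\mathrm E\tau(x+N(0,1))$ is odd and increasing, and $h(x)\ge\min(x,1)/2$ for $x\ge0$. Given $O_j$, put $o=O_j^Te$. Then $e^T\xi_j$ has conditional variance at most $1$ and conditional mean

$$\sum_io_i\,h(|\theta|o_i)\ge\tfrac12\min(|\theta|,1)\ge\tfrac12J^{-1/4}.$$

By Chebyshev's inequality, $\Pr(|S|\ge J^{1/5})\to1$. On that event $\Psi\ge\psi(\infty)-\delta\ge1-2\delta$. Finally, $\Pi_d(\sqrt J|\theta|)\to1$. $\square$

We now fix $\eta$ and $J\ge\max(100,2k+8)$ so that Lemmas 2 and 3 hold. We also require, for all $d\le k$, that $\psi$ be constant on $|x|\ge J^{1/5}$ and that

$$\sup_{x\ge0}|\Pi_d(x)-\Pi_d(x/\sqrt\kappa)|\le\delta,\qquad\kappa=1-(k+4)/J.\tag{12}$$

Write $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\sigma(b)^2=b^T\Sigma b$.

**Lemma 4.** *Let $r\ge1$ be fixed, $p>n\to\infty$ and $(\lambda_r/\lambda)\sqrt{n/p}\to\infty$. In a PCA run, $\sigma(b_i)^2/\lambda\to\infty$ in probability for $i\le r$. The matrix $O$ with columns*

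$$o_i=\Lambda_1^{1/2}P_1^Tb_i/\sigma(b_i),\qquad i\le r,$$

*satisfies $O^TO=I_r+o_P(1)$. In the pilot, $\Pr(\hat r=r)\to1$ and $\operatorname{tr}C=O_P(\lambda)$.*

*Proof.* Write $Y=P_1\Lambda_1^{1/2}Z_1^T+\sqrt\lambda P_2Z_2^T$, where $Z_1$ and $Z_2$ are independent standard normal matrices with $m$ rows. Then

$$Y^TY=\lambda pI_m+Z_1\Lambda_1Z_1^T+\Xi,\qquad\Xi=\lambda(Z_2Z_2^T-pI_m).$$

All singular values of $Z_2$ are within $\sqrt m+x$ of $\sqrt{p-r}$ with probability at least $1-2e^{-x^2/2}$ [14, Theorem II.13]. Since $\sqrt{m/p}\le1/100$, with probability tending to one

$$\|\Xi\|_{\rm op}\le5\lambda\sqrt{mp}=o(m\lambda_r).$$

Also $Z_1^TZ_1/m=I_r+o_P(1)$. Put $\ell_i'=\ell_i-\lambda p$. Weyl's inequality gives $\ell_i'\ge m\lambda_r(1-o_P(1))$ for $i\le r$, and $|\ell'_i|\le\|\Xi\|_{\rm op}$ for $i>r$. It follows that $\Pr(\hat r=r)\to1$.

For $i\le r$, let $v_i=\Lambda_1Z_1^Tu_i$, so that $\Lambda_1^{1/2}P_1^Tb_i=v_i/\sqrt{\ell_i}$. The eigenvector equation gives

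$$Z_1v_i/\ell_i'=u_i-\Xi u_i/\ell_i'=u_i+o_P(1).$$

Hence the Gram matrix of the vectors $\sqrt m\,v_i/\ell_i'$ tends to $I_r$. In particular,

$$\frac{|\Lambda_1^{1/2}P_1^Tb_i|^2}{\lambda}=\frac{(1+o_P(1))\,\ell_i'^2}{\lambda m(\ell_i'+\lambda p)}\ge\Big(\frac12+o_P(1)\Big)\min\Big(\frac{\lambda_r}\lambda,\frac{m\lambda_r^2}{p\lambda^2}\Big)\to\infty.$$

The bulk contributes at most $\lambda$ to $\sigma(b_i)^2$. The claims about $\sigma(b_i)$ and $O$ follow.

Finally, $Y^Td_l=0$ implies $\Lambda_1^{1/2}P_1^Td_l=-\sqrt\lambda\,Td_l$, where $T=(Z_1^TZ_1)^{-1}Z_1^TZ_2P_2^T$. We have $\|T\|^2=O_P(p/m)$ and $\mathrm E(|Td_l|^2\mid Y)\le\|T\|^2/(p-m)$. So $C_{ll}\le\lambda(1+o_P(1))$. $\square$

### 4.2. Exactness and unbiasedness: proof of Theorem 1

Take $n_0\ge 2k+1$ so large that $M\ge1$, $N\ge3$ and $p-m\ge k+1$ whenever $p>n\ge n_0$. By Lemma 2(c), it suffices to show that $\mathrm E(\xi\mid\mathcal P)$ vanishes under $H$ and is nonzero with positive probability under $K$.

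#### 4.2.1. Step 1: the mean of the chain

Let $\tilde B_l$ be $B_l$ with each column $b$ divided by $s(b)$, and let $\tilde W=\tilde B_{k+1}$. Put

$$\nu=\mathrm E\big(\tilde B_0\tau(t)\mid\mathcal P\big),\qquad\Gamma=\mathrm E\big(\tilde B_1\tilde B_1^T\mid\mathcal P\big).$$

Both depend on the pilot only through $(\hat r,D)$.

Reflection along any column of $P$ preserves both $s(\cdot)$ and the law of a PCA run. So $\Gamma$ is diagonal in the basis $P$ and commutes with $\Sigma$. Each $b_i$ has a law equivalent to the uniform law on the sphere: it is uniform when $\Sigma=I_p$, and the laws of $Y$ for different $\Sigma$ are equivalent. Thus $\Gamma$ is positive definite.

Given $\mathcal P$, $t$ and the $B_l$, the links are independent. By (5), their means are $\tilde B_{l-1}^TA_{lj}\tilde B_l$. Given $\mathcal P$, the variables $(B_0,t),B_1,\dots,B_k$ are independent. Hence

$$\begin{aligned}\mathrm E(\xi^T\mid\mathcal P)&=\nu^T\sum_\pi\operatorname{sgn}(\pi)A_{1,\pi(1)}\Gamma A_{2,\pi(2)}\cdots\Gamma A_{k+1,\pi(k+1)}\tilde W\\&=\nu^T\,\Gamma^k\,q(\Sigma)\,\tilde W.\end{aligned}\tag{13}$$

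The last equality is the Leibniz formula for $q$, which applies because $\Gamma$ and the $A_{lj}$ all commute.

#### 4.2.2. Step 2: the null hypothesis

If $r=0$, then $q(\Sigma)=0$ by (3). Otherwise let $R=I_p-2P_1P_1^T$. Multiply the fresh vectors that produce $B_0$ by $R$. In the regression sample, replace $X_i$ by $\mu_X+R(X_i-\mu_X)$ and leave $y_i$ unchanged.

This transformation preserves the joint law whenever $P_1^TX_i$ is independent of $(P_2^TX_i,y_i)$, and in particular under $H$. It sends $\tilde B_0$ to $R\tilde B_0$. It shifts each score by a constant, so $t$ is unchanged. Therefore $\nu=R\nu$, which means that $\nu$ lies in the bulk. So does $\Gamma^k\nu$, and (13) vanishes by (3).

#### 4.2.3. Step 3: the alternative

Let $\sigma_y^2=\operatorname{Var}(y_1)$, $\gamma=P_1P_1^T\Sigma\beta\ne0$ and $\varrho(b)=b^T\Sigma\beta/(\sigma(b)\sigma_y)$. Given a column $b$ of $B_0$, its $t$-statistic has the law of

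$$\frac{N(0,1)+\chi_{N-1}\,\varrho/\sqrt{1-\varrho^2}}{\chi_{N-2}/\sqrt{N-2}},\qquad\varrho=\varrho(b),$$

with independent components. Its clipped mean $h(\varrho)$ is therefore strictly increasing in $\varrho$. Since $b$ and $Rb$ have the same law,

$$\gamma^T\nu=\frac12\sum_{i\le\hat r}\mathrm E\Big[\{h(\varrho(b_i))-h(\varrho(Rb_i))\}\frac{\gamma^Tb_i}{s(b_i)}\ \Big|\ \mathcal P\Big].$$

Now $\varrho(b)-\varrho(Rb)$ is a positive multiple of $\gamma^Tb$, which is almost surely nonzero. Thus $\gamma^T\nu>0$, and so $P_1^T\nu\neq0$.

When $\Sigma=I_p$, the frame $(W,D)$ is uniform given $\hat r$. For general $\Sigma$, its conditional law is therefore equivalent to the uniform law.

Consider the frames $D$ for which $q(\lambda_i)\ne0$ for all $i\le r$ and $\operatorname{span}D\cap\operatorname{span}P_1=\{0\}$. They form an open set. It is nonempty, since it contains every frame in the bulk, and so it has positive probability.

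For such $D$, the vector $v=q(\Sigma)\Gamma^k\nu$ is nonzero and lies in $\operatorname{span}P_1$. Hence $v\notin\operatorname{span}D$. Given $(\hat r,D)$, the vector $v$ is fixed, while the first column of $W$ has a density on the unit sphere of $(\operatorname{span}D)^\perp$. So $v^T\tilde W\ne0$ almost surely. $\square$

### 4.3. Power: proof of Theorem 2

If the theorem fails, there is a sequence of models with $n\to\infty$, $(\lambda_r/\lambda)\sqrt{n/p}\to\infty$ and $|\mathrm E\varphi-\mathrm E\varphi_F|>5\delta$. Passing to a subsequence, we may take $r$ constant. By Lemma 4, we may work on the event $\hat r=r$. The integer $J$ stays fixed.

#### 4.3.1. Step 1: the chain telescopes

Let $O_l$ be the matrix of Lemma 4 for $B_l$. For columns $b,b'$ of the $B_l$, we have $s(b)/\sigma(b)\to1$ in probability. Moreover, $C_{lj}b^Tb'$ and $\lambda b^TP_2P_2^Tb'$ are both $o_P(\sigma(b)\sigma(b'))$. Since $M\to\infty$, (5) gives

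$$L_{lj}=\mathbf 1_{l=j}\,O_{l-1}^TO_l+o_P(1).$$

Only the identity permutation survives in (6), and $O_lO_l^T=I_r+o_P(1)$. Thus

$$\xi=O_{k+1}^TO_0\,\tau(t)+o_P(1).\tag{14}$$

The matrix $O_{k+1}$ is common to all $J$ chains.

#### 4.3.2. Step 2: the $t$-statistics

Put $f_i=\Lambda_1^{-1/2}P_1^T(X_i-\mu_X)$, $\tilde y_i=(y_i-\mathrm Ey_i)/\sigma_y$ and $\rho=\mathrm Ef_i\tilde y_i$. Let $b$ be a column of $B_0$, and let $o$ be the matching column of $O_0$. The standardized score along $b$ is $o^Tf_i+e_i$, where

$$e_i=b^TP_2P_2^T(X_i-\mu_X)/\sigma(b).$$

Given $b$, the variance of $e_i$ is at most $\lambda/\sigma(b)^2=o_P(1)$. The vector $P_2^Tb$ is spherically distributed with norm at most one, and $\sigma_y^2\ge\lambda|P_2^T\beta|^2$. Hence

$$\mathrm E(e_i\tilde y_i\mid b)=\frac{\lambda\, b^TP_2P_2^T\beta}{\sigma(b)\sigma_y}=\frac{\sqrt\lambda}{\sigma(b)}\,O_P(p^{-1/2})=o_P(N^{-1/2}).\tag{15}$$

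#### 4.3.3. Step 3: comparison with the oracle

Given the $f_i$, the oracle statistic is noncentral $F_{r,n-r-1}$. Its noncentrality parameter has the law of $|\rho|^2\chi^2_{n-1}/(1-|\rho|^2)$. Along a further subsequence, one of two cases holds.

*Case 1: $\sqrt N\rho\to\theta\in\mathbb R^r$.* Let $Z=N^{-1/2}\sum_i f_i\tilde y_i$, summed over a regression sample. It is independent of $O_0$ and converges in law to $N(\theta,I_r)$. Step 2 gives $t=O_0^TZ+o_P(1)$. By compactness, we may assume that $O_0$ converges in law to a random orthogonal matrix.

The function $\Psi$ is continuous, and it is invariant under a common orthogonal transformation of its arguments. So (14) and Lemma 3 give

$$\limsup|\mathrm E\varphi-\Pi_r(\sqrt J|\theta|)|\le3\delta.$$

Since $JN/n\to\kappa$, we have $\mathrm E\varphi_F\to\Pi_r(\sqrt{J/\kappa}\,|\theta|)$. By (12), $\limsup|\mathrm E\varphi-\mathrm E\varphi_F|\le4\delta$, a contradiction.

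*Case 2: $\sqrt N|\rho|\to\infty$ and $\rho/|\rho|\to e$.* Here $\mathrm E\varphi_F\to1$. By (15), the $i$th sample correlation is

$$o_i^T\rho+O_P(N^{-1/2})=|\rho|\,(o_i^Te+o_P(1)).$$

Fix $c>0$. With probability tending to one, $\tau(t_i)=J^{1/20}\operatorname{sign}(o_i^Te)$ for every $i$ with $|o_i^Te|\ge c$. Since $c$ is arbitrary,

$$e^TO_0\tau(t)=J^{1/20}\sum_i|o_i^Te|+o_P(1)\ge J^{1/20}+o_P(1).$$

By (14), $\Pr(|S|\ge J^{1/5})\to1$. Lemma 2(b) gives $\liminf\mathrm E\varphi\ge1-2\delta$, again a contradiction. $\square$

### 4.4. Weaker spikes: proof of Theorem 3

Suppose the supremum tends to zero along a subsequence. We show that $\phi_n$ would then recover the latent factor more accurately than the data allow.

By translation and scaling, take $\mu_X=0$, $\beta_0=0$ and $\lambda=1$. Draw $P_1=v$ uniformly on the sphere and write

$$X=\sqrt{\lambda_1-1}\,vw^T+Z_0,$$

where $w\in\mathbb R^n$ and $Z_0$ are standard normal and $v,w,Z_0$ are independent. Put $f=X^Tv/\sqrt{\lambda_1}$ and $u=w/|w|$.

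Under the null mixture $\mathbb P_0$, let $y\sim N(0,I_n)$ be independent of these variables. Under the alternative mixture, let $y\sim N(\pm f/\sqrt n,(1-1/n)I_n)$ given them, with a fair random sign.

Under $\mathbb P_0$, the variable $\zeta=u^Ty$ is standard normal. Since $\lambda_1\to\infty$, we have $f^Ty/\sqrt n=\zeta+o_P(1)$. The likelihood ratio is therefore $e^{-1/2}\cosh\zeta+o_P(1)$. The error also tends to zero in $L^1$, because both variables are nonnegative with mean one and the law of $\zeta$ is fixed.

Let $z$ be the upper $\alpha/2$ normal quantile. The oracle's power at these alternatives tends to $\mathrm E_0[\mathbf 1_{|\zeta|>z}e^{-1/2}\cosh\zeta]$. Our supposition and $\mathrm E_0\phi_n\le\alpha$ give

$$\mathrm E_0\big[(\mathbf 1_{|\zeta|>z}-\phi_n)(\cosh\zeta-\cosh z)\big]\le o(1).$$

The integrand is nonnegative, so $\mathrm E_0|\phi_n-\mathbf 1_{|u^Ty|>z}|\to0$.

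From a countable dense set of unit vectors, choose $\hat u(X)$ to minimize $\mathrm E_0(|\phi_n-\mathbf 1_{|\hat u^Ty|>z}|\mid X)$ to within $1/n$. By the triangle inequality, the indicators for $u$ and $\hat u$ disagree with probability tending to zero. Given $(u,\hat u)$, this probability is a fixed continuous function of $|\hat u^Tu|$ that is positive on $[0,1)$. Hence $|\hat u^Tu|\to1$ in $\mathbb P_0$-probability.

Let $\mathbb Q$ make $w$ and $X$ independent and standard normal. Given $w$, the likelihood ratio of $X$ with respect to $\mathbb Q$ has second moment

$$\mathrm E_{v,v'}\exp\{(\lambda_1-1)|w|^2v^Tv'\}\le\exp\{\lambda_1^2|w|^4/(2p)\},$$

where $v'$ is an independent copy of $v$. The Kullback–Leibler divergence of the $\mathbb P_0$-law of $(w,X)$ from $\mathbb Q$ is thus at most $\lambda_1^2n(n+2)/(2p)=O(n)$.

Under $\mathbb Q$, the variable $1-(\hat u^Tu)^2$ is $\mathrm{Beta}((n-1)/2,1/2)$. For $c\in(0,1)$, the event that it is at most $c$ has $\mathbb Q$-probability at most $c^{(n-1)/2}$. The $\mathbb P_0$-probability of this event tends to one. By data processing, the divergence is at least

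$$(1-o(1))\,\frac{n-1}2\log\frac1c-\log2 .$$

For small $c$ this contradicts the upper bound. $\square$

### 4.5. Existence of exact tests: proof of Theorem 4

#### 4.5.1. Part (a)

Orthonormal contrasts give at least $18(k+1)$ independent centered copies of $(X_1,y_1)$. Draw a frame $D$ and a unit vector $w$ uniformly and independently, and condition on them. Let $s_l(b)^2=b^T\Sigma b+C_{ll}$.

For given $(l,j)$, use one centered copy $(x_0,y_0)$ to form $b=\operatorname{sign}(y_0)x_0/|x_0|$. Form two copies of (4) with $b'=w$, omitting the sums over $i\ne l$ and $i\ne j$ and keeping only $i=j$ in the last sum. This uses at most nine centered copies in all. By Lemma 1, the resulting sign has mean

$$T_{lj}=\nu_l^TA_{lj}w/s_j(w),\qquad\nu_l=\mathrm E[b/s_l(b)].$$

Draw a uniform permutation $\pi$. Let $\zeta$ be $\operatorname{sgn}(\pi)$ times the product of independent signs for the pairs $(l,\pi(l))$. Its conditional mean is $\det T/(k+1)!$. With two conditionally independent copies, the test $\alpha+\min(\alpha,1-\alpha)\zeta_1\zeta_2$ has power

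$$\alpha+\min(\alpha,1-\alpha)\,\frac{\mathrm E(\det T)^2}{\{(k+1)!\}^2}.$$

Under $H$, the reflection $R$ shows that each $\nu_l$ lies in the bulk. Then

$$T=\operatorname{diag}(\nu_l^Tw)\,(\lambda I_{k+1}-C)\,\operatorname{diag}(s_j(w)^{-1}),$$

which is singular.

Under $K$, take $D$ in the bulk. Then $C=\lambda I_{k+1}$, and all the $\nu_l$ equal one vector $\nu$. The function $\mathrm E(\operatorname{sign}y_0\mid x_0)$ is strictly increasing in $\beta^Tx_0$. So the symmetrization of Section 4.2.3 gives $\beta^TP_1P_1^T\nu>0$. For $w$ proportional to $(\Sigma-\lambda I_p)\nu$, the matrix $T$ is a nonzero multiple of the identity. By continuity in $(D,w)$, we get $\mathrm E(\det T)^2>0$.

#### 4.5.2. Part (b)

Let $\phi$ be exact and let $\Sigma\beta=\lambda_*\beta$ with $\beta\ne0$. Hold $\lambda_*,\beta,\sigma^2,\beta_0,\mu_X$ fixed. Let $Z$ be the $(p-1)\times n$ matrix of coordinates of the vectors $X_i-\mu_X$ in $\beta^\perp$, and let $\Omega$ be the covariance of its columns.

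The matrix $Z$ is independent of $(X^T\beta,y)$. So the bounded function $h(Z)=\mathrm E(\phi-\alpha\mid Z)$ does not depend on $\Omega$. Averaging over $Z\mapsto ZO$, with $O$ orthogonal, changes none of its expectations. We may thus assume that $h$ is a function of $ZZ^T$.

Exactness gives $\mathrm Eh(Z)=0$ whenever $\Omega=\lambda_*I+\Omega_0$, with $\Omega_0$ positive semidefinite of rank at most $k$. Define

$$\tilde h(z)=\mathrm Eh(z+\sqrt{\lambda_*}Z_0),$$

where $Z_0$ is standard normal. This function is bounded and continuous, and it depends only on $zz^T$. It has mean zero when the columns of $z$ are i.i.d. $N(0,\Omega_0)$.

Fix a $k$-dimensional subspace $L$, and let $\Omega_0$ range over the covariances with range $L$. This is a full exponential family, so $zz^T$ is complete [15, Theorem 4.3.1]. By continuity, $\tilde h$ vanishes on all matrices with columns in $L$. Since $n\le k$, every $z$ has its columns in some such $L$. Thus $\tilde h\equiv0$.

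Completeness of the normal location family now gives $h=0$ almost everywhere. Hence $\mathrm E\phi=\alpha$ for every $\Omega$.

#### 4.5.3. Part (c)

Given the alternative, choose an $r$-dimensional subspace $L$ of its bulk that is orthogonal to $\beta$. This is possible because $p\ge2r+1$. Consider the models with $\Sigma=\Sigma_L\oplus\Sigma_{L^\perp}$ and $\beta\in L^\perp$, where both blocks are arbitrary positive definite matrices.

This parameter set is connected and contains the given alternative. The power is real analytic on it. It equals $\alpha$ on the nonempty open subset where $\Sigma_{L^\perp}$ has condition number below $c$ and every eigenvalue of $\Sigma_L$ exceeds those of $\Sigma_{L^\perp}$. It therefore equals $\alpha$ throughout. $\square$
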